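# Sharp Bounds on Total Variation Leakage in Sequential Multi-Agent Systems with Dependent Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequential pipeline of large language model (LLM) agents, each agent holds a secret and is required to reveal little about it. For independent secrets, Asif and Mohammadi Amiri (2026) bound the mutual information leaked by $N$ agents by $\sum_i 2^{N-i}\epsilon_i$ and interpret the weights as amplification. For mutual information, the chain rule removes these weights. We show that amplification does occur when the secrets may be dependent and leakage is measured in total variation, and we determine its worst case over finite alphabets. For vanishing budgets, the weights $2^{N-i}$ are exactly optimal. For a common budget $\delta$, the worst-case leakage is $\inf_{1<p\le2}C_p^{N-1}\delta^{1/p}$ up to a factor polynomial in $N$, where $C_p$ is Franchetti's re-centering constant. For $\delta\to0$ and $\log^2(1/\delta)\ll N\ll\delta^{-1/2}$, it is $(\frac12+o(1))N\sqrt\delta$. The safe per-agent budget is therefore of order $1/N^2$, whereas order $1/N$ suffices for independent secrets. The lower bounds persist for $k$-wise independent secrets at $k$ times the depth.

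## 1. Introduction

LLM applications often pass one request through a sequence of specialized agents. Each agent combines the message it receives with private context of its own. A convenient way to control privacy is to check each agent separately, by measuring how strongly its output depends on its own secret.

Asif and Mohammadi Amiri (2026) ask what such checks imply for the final output $O_N$. For mutually independent secrets $S_1,\dots,S_N$, they prove that the mutual information (MI) constraints $I(O_i;S_i)\le\epsilon_i$ give

$$I(O_N;S_1,\dots,S_N)\le\sum_{i=1}^N2^{N-i}\epsilon_i. \tag{1}$$

They conclude that downstream agents amplify leakage and that early agents matter most. They give no matching example, and there is none in general, because a short chain-rule argument replaces every weight by $1$ (Section 4.1).

This does not settle whether amplification exists. Agents serving the same patient or client will usually hold related secrets. Moreover, an experiment with an adversarial probe measures a probability of success, and a small advantage for the adversary does not imply small MI. We therefore allow dependent secrets and measure leakage by the adversary's advantage, which is a total variation distance. In this setting, an agent whose output is exactly independent of its own secret can nearly double the leakage it receives. We determine how long the doubling can continue and what replaces it.

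**Contributions.** All results concern total variation leakage, in the worst case over finite alphabets and joint laws of the secrets.

- We show that the weights in (1) are valid for this measure and that none can be lowered.
- We determine the worst-case leakage for every depth $N\ge2$ and common budget $\delta$, up to a factor polynomial in $N$.
- We determine it up to a factor $1+o(1)$ when $\delta\to0$ and $N\gg\log^2(1/\delta)$.
- We extend the lower bounds to $k$-wise independent secrets at $k$ times the depth. We also construct pipelines whose total penalty under bounded critics tends to zero while their leakage is nearly maximal.

## 2. Related Work

The closest work is Asif and Mohammadi Amiri (2026), whose pipeline model we use. Later studies consider the copying of secrets along pipelines (Tapwal et al., 2026), the sanitization of dependent values across turns (Anshumaan et al., 2026), and leakage that is invisible in the distribution of messages (Pandey et al., 2026). We know of no earlier superlinear lower bound for total variation leakage under per-agent constraints of this kind.

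Total variation leakage was studied as a privacy measure by Rassouli and Gündüz (2018). Guarantees that depend on a prior are known to compose badly. Bai et al. (2026) give Pufferfish mechanisms with zero leakage in one run that can reveal the dataset in two, and Song and Chaudhuri (2017) prove positive results for time series. There the adversary sees several releases. Here it sees only the last message, and zero local leakage does imply zero global leakage. The question is how small positive leakages grow.

We use one external inequality, the sharp $L^p$ bound for subtracting a mean. It is due to Franchetti (1990), with other proofs by Móri (2009) and Pinelis (2011) and a conditional version by Shargorodsky and Sharia (2020). We also borrow iterative proportional fitting (Deming and Stephan, 1940), homophonic substitution (Günther, 1988), smoothing by discarding rare events (Renner and Wolf, 2004), the tensor power trick and the method of types. The slow deformations in Appendix A.6 are modeled on quasi-static processes in thermodynamics.

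## 3. Problem Setup

### 3.1 Sequential Agent Pipeline

All alphabets are finite and logarithms are natural. The secrets $S=(S_1,\dots,S_N)$ have an arbitrary joint law. The message $O_0$ is constant, and agent $i$ computes $O_i$ from $O_{i-1}$, $S_i$ and fresh private randomness. Public inputs are treated as fixed.

This is the update rule of Asif and Mohammadi Amiri without their independence assumption. Their displayed Markov chain follows from this rule when the secrets are independent. We assume only the rule.

### 3.2 Threat Model

The adversary sees only $O_N$. We measure leakage by

$$\tau(S;O)=\mathrm{TV}(P_{S,O},\,P_S\otimes P_O).$$

Suppose that the adversary sees $O$ and then names a property of $S$. The best expected amount by which its success exceeds the prior probability of the named property is $\tau(S;O)$. In particular, $\tau$ bounds the accuracy that any probe gains over blind guessing.

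### 3.3 Privacy Objective

Define

$$\Delta(\delta_1,\dots,\delta_N)=\sup\{\tau(S;O_N):\ \tau(S_i;O_i)\le\delta_i\text{ for all }i\},$$

where the supremum is over alphabets, laws of $S$ and agents. Write $\Delta_N(\delta)$ when all budgets equal $\delta$.

## 4. Theoretical Analysis of Leakage Amplification

### 4.1 Two Settings Without Amplification

We first record two standard arguments for comparison. For any law of $S$, the chain rule and data processing give

$$I(S;O_i)\le I(S_i;O_i)+I(S;O_{i-1}\mid S_i)\le I(S_i;O_i)+I(S;O_{i-1}).$$

So (1) holds with unit weights.

For independent secrets, replacing the input of agent $i$ by an independent copy of $O_{i-1}$ preserves the law of $(S_i,O_i)$. The triangle inequality then gives $\tau(S;O_N)\le\sum_i\delta_i$. Thus neither the change of measure nor the dependence produces amplification alone.

### 4.2 Small Budgets and Early-Agent Dominance

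**Theorem 4.1 (Optimal Weights).** *For all $\delta_1,\dots,\delta_N\ge0$,*

$$\Delta(\delta_1,\dots,\delta_N)\le\sum_{i=1}^N2^{N-i}\delta_i=\lim_{t\downarrow0}\frac{\Delta(t\delta_1,\dots,t\delta_N)}{t}.$$

**Interpretation.** The right side of (1) is the best linear bound for total variation leakage. If all later agents have budget zero, they can still multiply a sufficiently small leak by the first agent by almost $2^{N-1}$. The proof is in Appendix A.2.

### 4.3 Amplification at Every Depth

For $1<p\le2$ and $1/p+1/q=1$, Franchetti's constant is

$$C_p=\max_{0<b\le1/2}c_p(b,1-b),\qquad c_p(b,c)=(b^{p-1}+c^{p-1})^{1/p}(b^{q-1}+c^{q-1})^{1/q}.$$

It satisfies $1\le C_p\le 2$, $C_2=1$, and $C_p\to2$ as $p\downarrow1$. On every probability space and for every sub-$\sigma$-algebra $\mathcal G$,

$$\|f-\mathbb E[f\mid\mathcal G]\|_p\le C_p\|f\|_p \tag{2}$$

(Shargorodsky and Sharia, 2020, Theorem 2.1).

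**Theorem 4.2 (Amplification Law).** *Let $G_N(\delta)=\inf_{1<p\le2}C_p^{N-1}\delta^{1/p}$. There is an absolute constant $K$ such that, for all $N\ge2$ and $0<\delta\le1$,*

$$N^{-K}G_N(\delta)\le\Delta_N(\delta)\le300N^3G_N(\delta).$$

**Interpretation.** The endpoint $p\downarrow1$ is doubling, and the endpoint $p=2$ is $\sqrt\delta$. Exponential amplification can therefore remove half of the bits of security, and no more up to an additive $O(\log N)$. The theorem also gives the exact exponent between these extremes. For every $c>0$,

$$\lim_{N\to\infty}-\frac1N\log\Delta_N(e^{-cN})=\sup_{1<p\le2}\Big(\frac cp-\log C_p\Big).$$

The proof is in Appendix A.4.

### 4.4 Deep Pipelines

At large depth the polynomial factor matters, and we determine it. Let $d(a\|b)$ be the binary Kullback–Leibler (KL) divergence, and put

$$V(B)=\max\{a-b:\ a,b\in[0,1],\ d(a\|b)\le B\}.$$

This is the largest total variation compatible with KL divergence $B$, the inverse of the tight bound of Vajda (1970). It is continuous, concave and increasing. It satisfies $1-e^{-B}\le V(B)\le\sqrt{B/2}$, and $V(B)\sim\sqrt{B/2}$ as $B\to0$.

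**Theorem 4.3 (Deep Pipelines).** *For all budgets,*

$$\Delta(\delta_1,\dots,\delta_N)\le\sum_i\delta_i+V\Big(\sum_i(N-i+1)\delta_i\Big). \tag{3}$$

*If $\delta\to0$ and $N/\log^2(1/\delta)\to\infty$, then*

$$\Delta_N(\delta)=(1+o(1))\,V(N^2\delta/2).$$

*If also $N^2\delta\to0$, this equals $(\frac12+o(1))N\sqrt\delta$.*

**Interpretation.** A severe leak of probability $\delta$ can be reused by every later agent. Each reuse moves about $\delta$ nats of information into typical executions, and the $N$ leaks allow about $N^2/2$ reuses. Agents with budget zero then spread this information evenly, which turns $B$ nats into advantage $V(B)$. The proof is in Appendices A.3, A.5 and A.6.

**Proposition 4.4 (Limited Independence).** *Fix $k\ge2$. The lower bounds in Theorems 4.1–4.3 and Corollary 5.1 also hold with $k$-wise independent secrets, after inserting $k-1$ agents of budget zero between consecutive agents.*

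The proof is in Appendix A.1.

### 4.5 Design Implications

Fix a target $\varepsilon\in(0,1)$ for the global leakage. For mutually independent secrets, the per-agent budget $\varepsilon/N$ suffices. For arbitrary secrets, Theorem 4.3 puts the threshold at

$$\delta=\frac{2V^{-1}(\varepsilon)+o(1)}{N^2}\qquad(N\to\infty),$$

which is about $4\varepsilon^2/N^2$ for small $\varepsilon$. Exponentially small budgets are unnecessary, even though the exponential weights are optimal. By Proposition 4.4, order $1/N^2$ remains necessary for pairwise independent secrets.

## 5. Consequences for Privacy-Regularized Training

Asif and Mohammadi Amiri train against a sum of per-agent Donsker–Varadhan estimates of MI (Belghazi et al., 2018). If the critics are bounded by $M$, the population value of each estimate is at most

$$I_M(X;Y)=\sup_{|T|\le M}\big\{\mathbb E_{P_{X,Y}}T-\log\mathbb E_{P_X\otimes P_Y}e^T\big\}.$$

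**Corollary 5.1 (Vanishing Penalty).** *For every $\kappa\in(0,1)$ and all large $N$, there is a pipeline with dependent secrets such that $\tau(S;O_N)\ge1-\kappa$ and, for every $M\ge0$,*

$$\sum_{i=1}^NI_M(S_i;O_i)\le\frac{4(M+1)\log(2/\kappa)}{N-1}.$$

It is known that rare events can hide MI from an estimator (McAllester and Stratos, 2020). Here the local leaks have total probability $O(1/N)$, yet the pipeline turns them into a leak in almost every execution. The proof is in Appendix A.5.

## 6. Conclusion and Future Work

With dependent secrets, worst-case total variation leakage first doubles at each agent, then slows at a rate governed by $C_p$, and becomes constant at depth of order $\delta^{-1/2}$. Our constructions use very large alphabets and specially designed agents, and we make no claim that training produces them. The worst case for bounded alphabets remains open, as does the exact polynomial factor when $N=O(\log^2(1/\delta))$.

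## A. Appendix

### A.1 Reduction to Fitting Chains

**Model Setup.** A *chain* consists of a finite probability space $(\mathcal X,P)$ without null points, random variables $Z_1,\dots,Z_N$, and positive functions $\rho_i$ of $Z_i$ with mean one. Write $E_i=\mathbb E[\,\cdot\mid Z_i]$ and define

$$W_0=1,\qquad W_i=\rho_i\frac{W_{i-1}}{E_iW_{i-1}},\qquad Q_i=W_iP. \tag{4}$$

Step $i$ resets the law of $Z_i$ and keeps the conditional law given $Z_i$. Its *cost* is $\frac12\|\rho_i-1\|_1$. The *value* of the chain is $\frac12\|W_N-1\|_1$. Any positive mean-one sequence starting at $1$, with each $W_i/W_{i-1}$ a function of $Z_i$, is a chain with $\rho_i=E_iW_i$.

Let $\Delta^*(\delta_1,\dots,\delta_N)$ be the supremum of the value when the costs are at most $\delta_i$. A step with constant $Z_i$ changes nothing, so chains can be padded. A single step shows that $\Delta_N^*(\delta)\ge\delta$ for $\delta\le1$.

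**Lemma A.1 (Pipelines and Chains).** *For every $\eta>0$,*

$$\Delta^*(\delta_1,\dots,\delta_N)\le\Delta(\delta_1,\dots,\delta_N)\le\Delta^*(\delta_1+\eta,\dots,\delta_N+\eta).$$

*Proof of the right inequality.* Mix a little uniform noise into each agent. This makes all transition probabilities positive and changes all leakages arbitrarily little. Let $P$ be the law of $(S,O_1,\dots,O_N)$, and put

$$Z_i=(S_i,O_i),\qquad\rho_i=\frac{P(s_i)P(o_i)}{P(s_i,o_i)}.$$

Step $i$ costs $\tau(S_i;O_i)$.

We claim that $(S,O_i)$ has law $P_S\otimes P_{O_i}$ under $Q_i$. The density $W_{i-1}$ depends only on $(S,O_{<i})$, so agent $i$ uses its original kernel under $Q_{i-1}$. By induction its incoming message is independent of $S$. Hence the law of $S$ given $Z_i$ is $P_{S\mid S_i}$. Step $i$ keeps this conditional law and gives $Z_i$ the law $P_{S_i}\otimes P_{O_i}$, which proves the claim. The value is therefore at least $\tau(S;O_N)$.

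*Proof of the left inequality.* Move each $\rho_i$ slightly toward $1$, then approximate $P$ and the $\rho_i$ by rationals, keeping any $\rho_i\equiv1$ unchanged. This respects the budgets and changes the value arbitrarily little.

Write $W_i/W_{i-1}=v_i(Z_i)$. Choose positive integers $M_0,\dots,M_N$ so that all $M_0P(x)$ and all $v_i(z)M_i/M_{i-1}$ are integers. Fix a labeling $\lambda_0:[M_0]\to\mathcal X$ that uses each label $x$ exactly $M_0P(x)$ times. Given the past, let $c_i=Z_i\circ\lambda_{i-1}$, and draw a uniformly random map $\pi_i:[M_i]\to[M_{i-1}]$ subject to

$$|\pi_i^{-1}(o)|=v_i(c_i(o))\,M_i/M_{i-1}\quad\text{for all }o.$$

Put $\lambda_i=\lambda_{i-1}\circ\pi_i$. By induction, the prescribed fiber sizes sum to $M_i$, and $\lambda_i$ uses each label $x$ exactly $M_iQ_i(x)$ times. By symmetry, $\lambda_i$ is uniform among such labelings for $i\ge1$.

Let $S_i=\pi_i$. Agent $i$ outputs a uniform element of $\pi_i^{-1}(O_{i-1})$, where agent 1 privately draws a uniform element of $[M_0]$ to use as its incoming message. By induction,

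$$\Pr(O_i=o\mid S)=\frac1{M_iW_i(\lambda_i(o))}. \tag{5}$$

Since $\lambda_i(o)$ has law $Q_i$, the message $O_i$ is marginally uniform. Summing over labels gives $\tau(S;O_N)=\mathrm{TV}(P,Q_N)$.

For the local leakage, let $i\ge2$ and condition on $(c_i,\pi_i)$. The map $\pi_i$ depends on $\lambda_{i-1}$ only through $c_i$. So, with $z=c_i(\pi_i(o))$, the label $\lambda_i(o)$ has law $Q_{i-1}(\cdot\mid Z_i=z)=Q_i(\cdot\mid Z_i=z)$. Averaging (5) gives

$$\Pr(O_i=o\mid c_i,\pi_i)=\frac{P(Z_i=z)}{M_iQ_i(Z_i=z)}.$$

For $i=1$ this is (5) itself. Exactly $M_iQ_i(Z_i=z)$ messages correspond to $z$. Hence $\tau((c_i,\pi_i);O_i)$ equals the cost of step $i$, and $\tau(S_i;O_i)$ is no larger. ∎

The upper bounds below are continuous in the budgets (for each fixed $p$ in Theorem 4.2). It therefore suffices to work with chains.

**Proof of Proposition 4.4.** All our lower bounds come from chains. Between consecutive steps, insert $k-1$ steps with constant $Z_i$ and $M_i=M_{i-1}$. In the construction above, the inserted secrets are uniform permutations independent of the past.

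Take at most $k$ secrets. It suffices to show that the last of them, $\pi_i$, is independent of the others. This is clear if step $i$ is inserted or $i=1$. Otherwise $\pi_i$ depends on the past only through $\lambda_{i-1}$, so it suffices that $\lambda_{i-1}$ be uniform given the others.

If one of the preceding $k-1$ permutations was not chosen, that permutation makes $\lambda_{i-1}$ uniform. If all were chosen, they are the only other secrets. They are independent of the uniform labeling $\lambda_{i-k}$, so $\lambda_{i-1}$ is again uniform. ∎

### A.2 Proof of Theorem 4.1

**Upper Bound.** By (4),

$$\|W_i-W_{i-1}\|_1=\|\rho_i-E_iW_{i-1}\|_1\le2\delta_i+\|W_{i-1}-1\|_1.$$

Thus $\|W_i-1\|_1\le2\|W_{i-1}-1\|_1+2\delta_i$, and the bound follows by induction.

**Lower Bound.** Take a uniform index $J\in[N]$, a uniform sign $\sigma$ and Bernoulli$(b)$ bits $\xi_1,\dots,\xi_N$, all independent. Let $Z_i$ consist of all these variables except $\xi_i$. Put

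$$h_i=\alpha_i\sigma1_{J=i}\prod_{j>i}\xi_j,$$

with $\alpha_i$ chosen so that $\|h_i\|_1=2\delta_i$. For small $t$, the choice $\rho_i=1+th_i$ costs $t\delta_i$. Differentiating (4) at $t=0$ gives $\dot W_i=\dot W_{i-1}-E_i\dot W_{i-1}+h_i$, so

$$\dot W_N=\sum_i\alpha_i\sigma1_{J=i}\prod_{j>i}(\xi_j-b).$$

The terms have disjoint supports, and $\mathbb E|\xi_j-b|=(2-2b)\mathbb E\xi_j$. The value is therefore $t\sum_i(2-2b)^{N-i}\delta_i+O(t^2)$. Let $t\to0$ and then $b\to0$. ∎

### A.3 Removing Rare Leaks

**Lemma A.2 (Smoothing).** *Suppose that a chain has costs at most $\delta_i$. Put $A_i=\sum_{j\le i}\delta_j$ and $B=\sum_{i\le N}A_i$. There is a distribution $P'$ with $\mathrm{TV}(P,P')\le A_N$ and $\mathrm{KL}(P'\|Q_N)\le B$.*

*Proof.* Let $u_i=\prod_{j\le i}\min(1,\rho_j)$ and $F_i=\mathbb E[u_i\log(u_i/W_i)]$. Then $1-\mathbb Eu_i\le\sum_{j\le i}\mathbb E(1-\rho_j)_+\le A_i$.

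Fix $i$ and denote $E_i$ by a bar. For positive $u$ and $W$,

$$\mathbb E\Big[u\log\frac uW\Big]=\mathbb E\Big[\bar u\log\frac{\bar u}{\bar W}\Big]+\mathbb E[\bar uR],\qquad R=E_i\Big[\frac u{\bar u}\log\frac{u/\bar u}{W/\bar W}\Big]\ge0.$$

The pairs $(u_{i-1},W_{i-1})$ and $(u_i,W_i)$ have the same $R$, because they differ by factors that depend only on $Z_i$. Also $\bar u_i\le\rho_i=\bar W_i$ and $\bar u_i\le\bar u_{i-1}$. Using $x\log(x/y)\ge x-y$, we get

$$F_i\le\mathbb E[\bar u_{i-1}R]=F_{i-1}-\mathbb E\Big[\bar u_{i-1}\log\frac{\bar u_{i-1}}{\bar W_{i-1}}\Big]\le F_{i-1}+A_{i-1}.$$

Let $m=\mathbb Eu_N$ and $P'=u_NP+(1-m)Q_N$. Then $\mathrm{TV}(P,P')\le1-m\le A_N$. By convexity,

$$\mathrm{KL}(P'\|Q_N)\le F_N-m\log m\le F_N+1-m\le B.\qquad∎$$

Inequality (3) now follows from the triangle inequality and the definition of $V$.

### A.4 Proof of Theorem 4.2

A *centering* is an operator $\mathrm{Id}-E$, where $E$ averages over the cells of a partition. It is a contraction in $L^2$. We compare chains with products of centerings in both directions.

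**Upper Bound.** Let $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise. This function is convex, and $h(w-1)\le12(\sqrt w-1)^2$ for $w\ge0$.

For any two distributions, $\sum(\sqrt P-\sqrt Q)^2$ is at most both $2\,\mathrm{TV}(P,Q)$ and $\mathrm{KL}(P\|Q)$. Lemma A.2, applied to the first $i$ steps, therefore gives $\mathbb E(\sqrt{W_i}-1)^2\le4N\delta+2N^2\delta$. Hence

$$H_i:=\mathbb Eh(W_i-1)\le72N^2\delta.$$

Put $m=E_iW_{i-1}$ and $Y=W_{i-1}/m$, so that $E_iY=1$. Then

$$W_i-1=(\mathrm{Id}-E_i)(W_{i-1}-1)+(\rho_i-1)Y+(Y-1)(1-m).$$

The second term has $L^1$ norm at most $2\delta$. For the third, let $v=E_i|W_{i-1}-1|\ge|1-m|$. We always have $E_i|Y-1|\le2$. If $v\le\frac12$, then $m\ge\frac12$ and $E_i|Y-1|\le4v$. In both cases $|1-m|\,E_i|Y-1|\le4h(v)$. By Jensen's inequality, the third term has $L^1$ norm at most $4H_{i-1}$.

Let $g_i=\min(W_i,2)-1$. Then $|g_i|\le1$ and $\|W_i-1-g_i\|_1\le H_i$. The residual $r_i=g_i-(\mathrm{Id}-E_i)g_{i-1}$ thus satisfies

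$$\|r_i\|_\infty\le3,\qquad\|r_i\|_1\le H_i+6H_{i-1}+2\delta\le506N^2\delta.$$

It follows that $\|r_i\|_p\le506N^2\delta^{1/p}$. By (2), $\|g_N\|_p\le506N^3C_p^{N-1}\delta^{1/p}$. The value is at most $\frac12(\|g_N\|_p+H_N)\le300N^3C_p^{N-1}\delta^{1/p}$.

**From Centerings to Chains.**

**Lemma A.3.** *On a finite probability space, suppose that $\|f\|_1\le\delta$ and $\|f\|_2^2\le\delta$, where $0<\delta\le1$. If $T$ is a product of at most $N-1$ centerings, then $\|Tf\|_1\le66\Delta_N^*(\delta)$.*

*Proof.* Since chains can be padded, assume that there are exactly $N-1$ centerings. Put $\epsilon=\delta/11$, $f_1=f/11$ and $f_i=f_{i-1}-E_if_{i-1}$, so that $\|f_i\|_2^2\le\epsilon$. Let $U_i$ be the exponential of $f_i$ clipped to $[-1,1]$. Then $|U_i-1-f_i|\le f_i^2$ and $e^{-1}\le U_i\le e$.

For $i\ge2$, refine partition $i$ by making each point of $\Omega_i=\{\max(|f_{i-1}|,|f_i|)>1\}$ a singleton. For $i=1$, use singletons everywhere. Let $E_i'$ be the resulting averaging operators. Outside $\Omega_i$ we have $U_i/U_{i-1}=\exp(-E_if_{i-1})$. So $W_i=U_i/\mathbb EU_i$ is a chain for the refined partitions.

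For $i\ge2$ we have $E_if_i=0$ and $P(\Omega_i)\le2\epsilon$. By Cauchy–Schwarz,

$$\|E_i'f_i\|_1\le2\|f_i1_{\Omega_i}\|_1\le3\epsilon.$$

Also $\|f_1\|_1\le\epsilon$. Hence $\|E_i'U_i-1\|_1\le4\epsilon$ and $|\mathbb EU_i-1|\le4\epsilon$ for all $i$. Every step costs at most $4e\epsilon\le\delta$, and the value is at least $(\|f_N\|_1-5\epsilon)/(2e)$. Since $\Delta_N^*(\delta)\ge\delta$,

$$\|f_N\|_1\le(2e+5/11)\Delta_N^*(\delta)\le6\Delta_N^*(\delta).\qquad∎$$

The next lemma removes the requirement that the space have total mass one.

**Lemma A.4.** *On a finite set with a measure of any finite total mass, suppose that $\|f\|_1\le\delta$ and $\|f\|_2^2\le\delta$, where $0<\delta\le1$. Suppose also that $\|u\|_\infty\le1$ and $\|u\|_2\le1$. If $T$ is a product of $N-1$ centerings, then*

$$\langle Tf,u\rangle\le66N(N+1)\Delta_N^*(\delta).$$

*Proof.* Let $a=\langle Tf,u\rangle/(N+1)$. We may assume that $a>\delta$. We run the centerings but skip every cell whose mean is small:

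$$g_0=f1_{|f|>a},\qquad m_i=E_ig_{i-1},\qquad g_i=g_{i-1}-m_i1_{|m_i|>a}.$$

The errors are $e_0=f1_{|f|\le a}$ and $e_i=-m_i1_{|m_i|\le a}$. They satisfy $\|e_0\|_2\le a$ and $\|e_i\|_2^2\le a\|g_{i-1}\|_1$. The difference $Tf-g_{N-1}$ is a sum of these $N$ errors, each passed through the later centerings. If every $\|g_i\|_1$ were below $a$, we would get $\langle Tf,u\rangle<a+Na$, a contradiction.

Let $j\ge1$ be the first index with $\|g_j\|_1\ge a$. By Markov's inequality, the set

$$\{|f|>a\}\cup\bigcup_{i\le j}\{|m_i|>a\}$$

has measure at most $N$. It supports $g_0,\dots,g_j$ and contains all cells not skipped up to step $j$. Restrict to this set, add a point to make the total mass $N$, and divide the measure by $N$.

Multiply every $g_i$ by one independent uniform sign $\sigma$. At step $i$, split each unskipped cell according to $\sigma$, and merge everything else into one cell. That cell has mean zero by symmetry, so this centering maps $\sigma g_{i-1}$ to $\sigma g_i$. Lemma A.3 gives $a/N\le66\Delta_N^*(\delta)$. ∎

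**Choosing the Parameters.** Put $n=N-1$ and $L=\log(1/\delta)$. For a Bernoulli$(b)$ bit $\xi$, let $\phi_b=(\xi-b)/\sqrt{b(1-b)}$. Direct calculation gives $\|\phi_b\|_p\|\phi_b\|_q=c_p(b,1-b)$. Gibbs' variational formula gives

$$\log\|\phi_b\|_r=\max_{0\le x\le1}\Big\{\Lambda_b(x)-\frac{d(x\|b)}r\Big\},\qquad\Lambda_b(x)=\Big(x-\frac12\Big)\log\frac{1-b}b.$$

Let $\Gamma\subset\mathbb R^2$ be the compact set of pairs

$$(a,\ell)=\big(\Lambda_b(x)+\Lambda_b(y)-d(y\|b),\ \ d(x\|b)-d(y\|b)\big),$$

with $b\in[1/N,1/2]$ and $x,y\in[0,1]$. For $t=1/q$, the formulas above give

$$\max_\Gamma(a-t\ell)=\max_{1/N\le b\le1/2}\log c_p(b,1-b)\ge\log C_p+\log(1-1/N).$$

The inequality holds because $c_p$ is homogeneous of degree one and increasing in both arguments. Since $(1-1/N)^n\ge1/e$, the minimax theorem yields

$$\log\frac{G_N(\delta)}\delta-1\le\min_{0\le t\le1/2}\max_\Gamma\{na+t(L-n\ell)\}=\max_{\operatorname{conv}\Gamma}\Big\{na-\frac12(n\ell-L)_+\Big\}. \tag{6}$$

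Fix a maximizer $(a,\ell)$. By Carathéodory's theorem, it is a convex combination of three points of $\Gamma$. Call their weights $w_j$ and their parameters $(b_j,x_j,y_j)$.

**The Product Construction.** Split $n$ coordinates into three blocks of sizes $n_j$ with $|n_j-nw_j|\le1$. Let $\nu$ be the product measure on $\{0,1\}^n$ with bias $b_j$ in block $j$, and let $\Phi$ be the product of the corresponding functions $\phi_{b_j}$ over all coordinates. Centering once in each coordinate gives the rank-one operator $Tf=\Phi\,\mathbb E_\nu[f\Phi]$.

Let $X$ be the set of strings with $\lfloor n_jx_j\rfloor$ ones in block $j$ for each $j$. Define $Y$ in the same way from the $y_j$. The function $|\Phi|$ takes constant values $\Phi_X$ and $\Phi_Y$ on these sets. Put $\alpha=\Phi_X\Phi_Y\nu(Y)$ and $\beta=\nu(X)/\nu(Y)$.

All logarithms of coordinate probabilities are $O(\log N)$. For $m\le N$, the quantity $\log\binom m{\lfloor mx\rfloor}$ differs from $m$ times the binary entropy of $x$ by $O(\log N)$. Hence, with absolute constants,

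$$\log\alpha=na+O(\log N),\qquad\log\beta=-n\ell+O(\log N).$$

Use the measure $\nu/\nu(Y)$, and take

$$u=\operatorname{sgn}(\Phi)1_Y,\qquad f=s\operatorname{sgn}(\Phi)1_X,\qquad s=\min\big(\delta/\beta,\sqrt{\delta/\beta}\big).$$

Then $\|f\|_1=s\beta\le\delta$, $\|f\|_2^2=s^2\beta\le\delta$ and $\|u\|_\infty=\|u\|_2=1$. By (6),

$$\langle Tf,u\rangle=s\beta\alpha=\delta\alpha\min\big(1,\sqrt{\beta/\delta}\big)\ge N^{-O(1)}G_N(\delta).$$

Lemma A.4 completes the proof. ∎

### A.5 Reusing Rare Leaks

**Lemma A.5.** *If $0<n\delta<1$ and $\gamma>0$, there is an $n$-step chain with costs at most $\delta$ and a point $\star$ such that*

$$P(\star)\ge1-n\delta-\gamma,\qquad Q_n(\star)\le e^{-\binom n2\delta}+\gamma.$$

*Proof.* Take points $y_1,\dots,y_n$ of probability $\delta$ and points $x_1,\dots,x_n$ of probability $\eta$. Give the remaining mass to $\star$. We let $\eta\to0$ with $n$ and $\delta$ fixed.

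Step $i$ has three cells: $\{y_i\}$, the set $F_i=\{x_i,y_1,\dots,y_{i-1}\}$, and the remainder $R_i$. It gives them masses

$$\eta^{n+1},\qquad P(F_i)+\delta-\eta^{n+1},\qquad P(R_i)=1-i\delta-\eta.$$

Its cost is at most $\delta$.

After step $i$, the point $\star$ and all $x_j,y_j$ with $j>i$ have a common density $w_i$, where $w_0=1$ and

$$w_i=w_{i-1}\frac{P(R_i)}{Q_{i-1}(R_i)}\ge w_{i-1}P(R_i).$$

So $w_i$ stays bounded away from zero. Because $F_i$ contains $x_i$, step $i$ multiplies masses in $F_i$ by at most $1/(\eta w_{i-1})=O(1/\eta)$. Consequently $Q_i(y_j)=O(\eta^2)$ for $j\le i\le n$, and

$$Q_{i-1}(R_i)=1-(\delta+\eta)w_{i-1}-O(\eta^2).$$

By induction, the $w_i$ have limits as $\eta\to0$. These limits are at most $1$ and satisfy

$$w_i=w_{i-1}\frac{1-i\delta}{1-\delta w_{i-1}}\le w_{i-1}\frac{1-i\delta}{1-\delta}\le w_{i-1}e^{-(i-1)\delta}.$$

Since $Q_n(\star)\le w_n$, a small enough $\eta$ proves the lemma. ∎

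**Proof of Corollary 5.1.** Take $\delta=\log(2/\kappa)/\binom N2$. For large $N$, Lemmas A.5 and A.1 give a pipeline with local leakages at most $\delta\le\frac12$ and global leakage at least $1-\kappa$.

Two distributions $P,Q$ at distance at most $\delta$ share a mixture component $R$ of weight $1-\delta$. For $|T|\le M$, we have $\mathbb E_PT\le\mathbb E_RT+2M\delta$. By Jensen's inequality, $\log\mathbb E_Qe^T\ge\log(1-\delta)+\mathbb E_RT$. Thus $I_M(S_i;O_i)\le2(M+1)\delta$. Summing over $i$ proves the claim. ∎

### A.6 Proof of Theorem 4.3

Inequality (3) was proved in Appendix A.3. For the asymptotic formula, pass to a subsequence on which $N^2\delta/2\to B_\infty\in[0,\infty]$. If $B_\infty=\infty$, the upper bound is trivial. Otherwise it follows from (3), the concavity of $V$, and $N\delta=o(N\sqrt\delta)$. It remains to prove the lower bound.

**Reachable Profiles.** A *profile* is a positive, finitely valued random variable $W$ with mean one. Put $\mathcal D(W)=-\mathbb E\log W$. Call $W$ *reachable* in $n$ steps at budget $\delta$ if it has the law of $\mathbb E[W_n\mid U]$, for some chain with costs at most $\delta$ and some random variable $U$. Jensen's inequality then gives $\Delta_n^*(\delta)\ge\frac12\mathbb E|W-1|$.

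We may enlarge the space by drawing new variables from any conditional law given $U$. Adding these variables to $U$ does not change $\mathbb E[W_n\mid U]$.

**Lemma A.6 (A Free Step).** *Let $W,W'$ be profiles on one space that agree outside an event $F$, with $\mathbb E[W\mid F]=\mathbb E[W'\mid F]=1$. Put $R=W'/W$. Suppose that, for some $0<\eta\le\frac14$,*

$$|R-1|\le\eta,\qquad\mathbb E[\log R\mid F]\ge3\eta^2.$$

*If $W$ is reachable, then $W'$ is reachable with one further step of cost zero.*

*Proof.* Enlarge the space so that $U$ determines $W$, $W'$ and $F$, with $\mathbb E[W_n\mid U]=W$. We have $1+3\eta^2\le\mathbb E[R\mid F]\le1+\eta$. Define $s\in(0,1)$ by $\mathbb E[R\mid F]=1/(1-s^2)$. Then

$$s^2\ge\frac{3\eta^2}{1+\eta}\ge\frac{\eta^2}{(1-\eta)^2},$$

so $1/(1+s)\le R\le1/(1-s)$. On $F$, the function $\phi=(1-(1-s^2)R)/s$ therefore lies in $[-1,1]$. It satisfies $\mathbb E[\phi\mid F]=0$ and $\mathbb E[W\phi\mid F]=s$.

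Set $Z=0$ outside $F$. On $F$, draw $Z\in\{\pm1\}$ with conditional mean $\phi$ given $U$. Then $\mathbb E[W_n\mid Z]=1+sZ$. Take a step with this $Z$ and $\rho=1$. Nothing changes outside $F$, and on $F$,

$$\mathbb E[W_{n+1}\mid U]=W\,\mathbb E\Big[\frac{1-sZ}{1-s^2}\,\Big|\,U\Big]=W\frac{1-s\phi}{1-s^2}=W'.\qquad∎$$

**Lemma A.7.** *If $0<\mathcal D(W^*)<B<\infty$, then for all large $n$ the profile $W^*$ is reachable in $n$ steps at budget $2B/n^2$.*

*Proof.* Since $d(1\|e^{-B})=B$, we can choose $0<b<a<1$ with $b/a>e^{-B}$ and $d(a\|b)>\mathcal D(W^*)$. Let $W_{a,b}$ equal $b/a$ with probability $a$, and $(1-b)/(1-a)$ otherwise. Then $\mathcal D(W_{a,b})=d(a\|b)$.

We first pass from $W_{a,b}$ to $W^*$ in a fixed number of free steps. Take the two profiles independent, and put

$$v_t=(1-t)(W_{a,b}-1)+t(W^*-1),\qquad0\le t\le1.$$

Each $v_t$ is nonzero and has mean zero. On the interval of $r>0$ where $1+rv_t$ is positive, $\mathcal D(1+rv_t)$ increases from $0$ to $\infty$ with positive derivative. The implicit function theorem gives a smooth path $1+r_tv_t$ from $W_{a,b}$ to $W^*$ along which $\mathcal D$ decreases linearly.

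Divide $[0,1]$ into $k$ equal parts. Successive ratios of profiles are uniformly $1+O(1/k)$, while $\mathcal D$ drops by a fixed positive multiple of $1/k$. For a large fixed $k$, Lemma A.6 applies at every step, with $F$ the whole space.

It remains to reach $W_{a,b}$ in $n-k$ steps. Lemma A.5 gives chains with final distributions $Q$ such that $P(\star)\to1$ and $\limsup Q(\star)\le e^{-B}$. Put

$$\theta=\frac{a-b}{P(\star)-Q(\star)}.$$

Then $\limsup\theta<a$. For large $n$, the function $a+\theta(1_\star-P(\star))$ therefore takes values in $[0,1]$. A coin $U$ with this bias has probability $a$ under $P$ and $b$ under $Q$, so it realizes $W_{a,b}$. ∎

**The Case $B_\infty>0$.** Fix a finite $B\in(0,B_\infty)$. Eventually $\delta\ge2B/N^2$. By Lemma A.7, each $W_{a,b}$ with $0<b<a<1$ and $d(a\|b)<B$ is eventually reachable, and it gives value at least $a-b$. Hence $\liminf\Delta_N^*(\delta)\ge V(B)$. Let $B\uparrow B_\infty$.

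**Spreading a Small Leak.** For the remaining case, put $\chi(r)=\sqrt{1-e^{-r^2}}$. This function is $1$-Lipschitz for $r\ge0$, and $\chi(1)<4/5$. Let $W[m,r]$ equal $1\pm\chi(r)$ with probability $m/2$ each, and $1$ otherwise. Then $\mathcal D(W[m,r])=mr^2/2$.

We claim that, for $0<m\le\frac12$, $0<r\le1$ and $k\ge1200$, there are $k$ free steps that take

$$W[m,r]\quad\text{to}\quad W\big[2m,\ re^{-1200/k}/\sqrt2\big]. \tag{7}$$

Take disjoint events $F_1,F_2$ of probability $m$ and an independent uniform sign $\sigma$. For $0\le j\le k$, put $r_j=re^{-1200j/k^2}$, $\theta_j=\pi j/(4k)$ and

$$W^{(j)}=1+\sigma\chi(r_j\cos\theta_j)1_{F_1}+\sigma\chi(r_j\sin\theta_j)1_{F_2}.$$

From $j$ to $j+1$, each argument of $\chi$ changes by at most $2r_j/k$. Since $W^{(j)}\ge1/5$, the ratio $R=W^{(j+1)}/W^{(j)}$ satisfies $|R-1|\le\eta:=10r_j/k$. Moreover,

$$\mathbb E[\log R\mid F_1\cup F_2]=\frac{r_j^2-r_{j+1}^2}4\ge\frac{300r_j^2}{k^2}=3\eta^2.$$

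Lemma A.6 proves (7).

**The Case $B_\infty=0$.** Fix $\kappa\in(0,1)$ and put $n=\lfloor(1-\kappa)N\rfloor$. Choose an integer $J$ with $2^Jn^2\delta\in(\frac12,1]$. Eventually $1\le J\le\log_2(1/\delta)$. Pass to any further subsequence on which $2^Jn^2\delta\to r_*^2$, and put $r=(1-\kappa)r_*$.

By Lemma A.7, the profile $W[1,r]$ is eventually reachable in $n$ steps at budget $2^J\delta$. Run that chain inside an event of probability $2^{-J}$, keeping the complement as a separate cell of density one. This multiplies all costs by $2^{-J}$. So $W[2^{-J},r]$ is reachable in $n$ steps at budget $\delta$.

Apply (7) $J$ times with $k=\lfloor\kappa N/J\rfloor$. The total number of steps is at most $N$, and $N/\log^2(1/\delta)\to\infty$ gives $J/k\to0$. We reach $W[1,r']$ with

$$r'=r\,2^{-J/2}e^{-1200J/k}\sim(1-\kappa)^2N\sqrt\delta.$$

The value is at least $\chi(r')/2\sim(1-\kappa)^2N\sqrt\delta/2$. Since $\kappa$ is arbitrary and $V(N^2\delta/2)\sim N\sqrt\delta/2$, the theorem follows. ∎
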